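# A Short Convergence Proof for Alternating Inertial and Overrelaxed Generalized Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the alternating inertial and overrelaxed algorithms of Feng, Xu and Cao for computing a generalized Nash equilibrium (GNE) with partial-decision information. Their assumptions are kept: affine coupling constraints, a strongly monotone pseudo-gradient, Lipschitz continuity, and a connected undirected graph. Both convergence theorems are derived from one elementary inequality, without resolvents, cocoercivity or averaged operators. The step-size constant $\beta$ printed in the original theorems must be corrected, as counterexamples show. With the corrected constant, we prove convergence for all inertial parameters in $[0,\frac12)$, all relaxation parameters in $[1,\frac32)$, and the whole announced range $\delta>\frac1{2\beta}$ of the step-size parameter. The original argument treats only $\delta>\frac1\beta$.

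**Keywords:** generalized Nash equilibrium; distributed algorithm; partial decision; alternating inertia; overrelaxation

## 1. Introduction

In a networked game with shared constraints, a player's cost may depend on decisions that the player cannot observe. Distributed GNE seeking algorithms deal with this by letting neighbors exchange estimates of the decisions and multipliers. A fixed-step algorithm for the *full-decision* information setting was given in [1] and extended to the *partial-decision* setting by Pavel [2]. Proximal algorithms were developed in [3]. More recently, a different primal-dual scheme with sufficiently small steps was analyzed by Lyapunov functions in [4].

Feng, Xu and Cao [5] combined the algorithm of [2] with alternating inertia [6,7] and with alternating overrelaxation. Their proofs import from [2] a characterization of the zeros of a sum of two operators, the maximal monotonicity of one, the restricted cocoercivity of the other, and the averagedness of the forward and backward steps in a weighted norm. They then apply a composition rule for averaged operators [8] and study the even and odd iterates of each algorithm. Fixed-point arguments such as those in [3,7] can shorten the last stage, but leave the earlier ones in place.

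Two points about the statements in [5] need attention. The step-sizes there are bounded in terms of a parameter $\delta>\frac1{2\beta}$, where $\beta$ is meant to be a cocoercivity constant. First, the printed formula for $\beta$ ignores the consensus gain, and the theorems are false with that formula (Section 5). We use the constant that the analysis of [2] provides, namely (11) below. Second, the argument of [5] requires $\delta>\frac1\beta$, so it misses part of the announced range even after this correction.

In this paper, we prove both theorems, with the corrected $\beta$ and the same assumptions on the game and the graph, for every $\delta>\frac1{2\beta}$. The idea is to subtract the primal Laplacian term and *half* of the dual Laplacian term from the usual metric. Completing squares then gives the inequality (13), from which both theorems follow. Apart from elementary facts about projections and Laplacians, the proof quotes only the existence and uniqueness of the variational equilibrium and the existence of its multiplier.

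Several ingredients are known. The matrix form (8) and Lemmas 1 and 2 follow [2] and are proved here in full. The link between alternating inertia and relaxation was noted in ([7], Section 3.3). Moving a symmetric linear term into the metric is a device of ([9], Section 2.1), and graph matrices enter the metric or the step-size condition in [3,10]. The final step is the classical Fejér argument [8], used for primal-dual methods in [11]. Our contribution is the particular metric and the short proof that it gives on the whole range.

Section 2 collects elementary facts, and Section 3 describes the game. Section 4 contains the algorithms and the proofs. Section 5 gives the counterexamples, and Section 6 concludes.

*Notations:* We write $\mathrm{col}(\cdot)$ for a stacked vector, $\mathrm{diag}(\cdot)$ for a block diagonal matrix, $\mathbf 1_N$ for the vector of ones, and $\otimes$ for the Kronecker product. The Euclidean norm is $\|\cdot\|$. For a symmetric $Q\succeq0$, let $\langle x,y\rangle_Q=x^\top Qy$ and $\|x\|_Q^2=x^\top Qx$. The largest absolute row sum of a matrix $A$ is $\|A\|_\infty$.

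## 2. Preliminary

### 2.1. Operator Theory

Let $C$ be nonempty, closed and convex. Its normal cone is $N_C(y)=\{v\mid\langle v,y'-y\rangle\le0\ \forall y'\in C\}$ for $y\in C$, and is empty for $y\notin C$. The normal cone of a product is the product of the normal cones. The projection $P_C$ is continuous and satisfies
$$y=P_C(v)\iff v-y\in N_C(y).\tag{1}$$
Adding two instances of the inequality that defines $N_C$ gives
$$\langle v-v',y-y'\rangle\ge0\qquad\text{for } v\in N_C(y),\ v'\in N_C(y').\tag{2}$$

### 2.2. Graph Theory

Let $\mathcal G$ be an undirected graph on $N\ge2$ nodes with weights $w_{ij}=w_{ji}\ge0$. Put $d_i=\sum_jw_{ij}$, $d^*=\max_id_i$ and $L=\mathrm{diag}(d_i)-[w_{ij}]$. Since $y^\top Ly=\frac12\sum_{i,j}w_{ij}(y_i-y_j)^2$,
$$0\preceq L\preceq2\,\mathrm{diag}(d_i).\tag{3}$$
If $\mathcal G$ is connected, the kernel of $L$ is spanned by $\mathbf 1_N$ and its range consists of the vectors with zero sum. Its second smallest eigenvalue then satisfies $0<s_2(L)\le2d^*$.

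## 3. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subseteq\mathbf R^{n_i}$ and holds data $A_i\in\mathbf R^{m\times n_i}$ and $b_i\in\mathbf R^m$. Put $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$, $b=\sum_ib_i$ and $K=\{x\in\Omega\mid Ax\le b\}$. Given the other decisions $x_{-i}$, player $i$ solves
$$\min_{x_i}J_i(x_i,x_{-i})\qquad\text{s.t. }(x_i,x_{-i})\in K.\tag{4}$$
The *pseudo-gradient* is $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$. A *variational* GNE (v-GNE) of (4) is a point $x^*\in K$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in K.\tag{5}$$

**Assumption 1.** *Each $J_i$ is convex and continuously differentiable in $x_i$. Each $\Omega_i$ is nonempty, compact and convex. The set $K$ is nonempty and satisfies Slater's condition.*

**Assumption 2.** *There are $\mu,\theta_0>0$ such that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ and $\|F(x)-F(y)\|\le\theta_0\|x-y\|$ for all $x,y\in\mathbf R^n$.*

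A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution ([12], Theorem 2.3.3). From now on, $x^*$ denotes the unique v-GNE. It minimizes $\langle F(x^*),\cdot\rangle$ over $K$, so Slater's condition provides a multiplier $\lambda^*\in\mathbf R^m_+$ with
$$-F(x^*)-A^\top\lambda^*\in N_\Omega(x^*),\qquad Ax^*-b\in N_{\mathbf R^m_+}(\lambda^*).\tag{6}$$

## 4. Alternating Distributed v-GNE Algorithms

Player $i$ stores a vector $\mathbf x_i\in\mathbf R^n$. Its $i$-th block is the decision $x_i=\mathcal R_i\mathbf x_i$, where $\mathcal R_i$ is a selection matrix, and its other blocks estimate the opponents' decisions. The player also stores $z_i,\lambda_i\in\mathbf R^m$. Stacking over the players gives the state $\varpi=\mathrm{col}(\mathbf x,\mathbf z,\boldsymbol\lambda)$. The *extended pseudo-gradient* is $\mathbf F(\mathbf x)=\mathrm{col}(\nabla_{x_i}J_i(\mathbf x_i))$.

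**Assumption 3.** *The players communicate over a connected undirected graph $\mathcal G$.*

**Assumption 4.** *$\mathbf F$ is $\theta$-Lipschitz continuous on $\mathbf R^{Nn}$.*

Assumptions 1–4 are those of [5] and are in force throughout this section. Put
$$\mathcal R=\mathrm{diag}(\mathcal R_i),\quad\mathbf A=\mathrm{diag}(A_i\mathcal R_i),\quad\mathbf b=\mathrm{col}(b_i),\quad\mathbf L_x=L\otimes I_n,\quad\mathbf L_\lambda=L\otimes I_m,\quad\mathbf x^*=\mathbf 1_N\otimes x^*.$$
Note that $\|\mathcal R\|=1$, $\mathcal R(\mathbf 1_N\otimes y)=y$ and $\mathbf F(\mathbf 1_N\otimes y)=F(y)$. For a consensus gain $c>0$, let
$$G(\mathbf x)=\mathcal R^\top\mathbf F(\mathbf x)+c\mathbf L_x\mathbf x.$$
Let $X=\{\mathbf x\mid\mathcal R\mathbf x\in\Omega\}$, so that $P_X$ projects the decisions and leaves the estimates unchanged. The positive step-sizes form the matrices $\boldsymbol\tau=\mathrm{diag}(\tau_iI_n)$, $\boldsymbol\nu=\mathrm{diag}(\nu_iI_m)$ and $\boldsymbol\sigma=\mathrm{diag}(\sigma_iI_m)$.

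Both algorithms of [5] use the update $T:\varpi\mapsto\varpi^+$ given, in stacked form, by
$$\begin{aligned}
\mathbf x^+&=P_X\big(\mathbf x-\boldsymbol\tau(G(\mathbf x)+\mathbf A^\top\boldsymbol\lambda)\big),\\
\mathbf z^+&=\mathbf z+\boldsymbol\nu\mathbf L_\lambda\boldsymbol\lambda,\\
\boldsymbol\lambda^+&=P_{\mathbf R^{Nm}_+}\big(\boldsymbol\lambda+\boldsymbol\sigma(\mathbf A(2\mathbf x^+-\mathbf x)-\mathbf b-\mathbf L_\lambda(2\mathbf z^+-\mathbf z)-\mathbf L_\lambda\boldsymbol\lambda)\big).
\end{aligned}\tag{7}$$
The map $T$ is continuous on all of $\mathbf R^{Nn+2Nm}$. Its fixed points are called *equilibria*.

### 4.1. Alternating Inertial Algorithm

> **Algorithm 1** (alternating inertia [5]).
> Choose $\varpi_0$. Let $\rho_k=0$ for even $k$ and $\rho_k=\rho$ for odd $k$. Iterate
> $$\tilde\varpi_k=\varpi_k+\rho_k(\varpi_k-\varpi_{k-1}),\qquad\varpi_{k+1}=T\tilde\varpi_k.$$

Define $C=X\times\mathbf R^{Nm}\times\mathbf R^{Nm}_+$ and
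$$\Phi=\begin{bmatrix}\boldsymbol\tau^{-1}&0&-\mathbf A^\top\\0&\boldsymbol\nu^{-1}&\mathbf L_\lambda\\-\mathbf A&\mathbf L_\lambda&\boldsymbol\sigma^{-1}\end{bmatrix},\quad
S=\begin{bmatrix}0&0&\mathbf A^\top\\0&0&-\mathbf L_\lambda\\-\mathbf A&\mathbf L_\lambda&0\end{bmatrix},\quad
\mathfrak B\varpi=\begin{bmatrix}G(\mathbf x)\\0\\\mathbf L_\lambda\boldsymbol\lambda+\mathbf b\end{bmatrix}.$$
Apply (1) to each line of (7) and divide each player's block by its step-size. This preserves the normal cones, because the sets are products over the players. The resulting three lines are the rows of
$$\varpi^+=T\varpi\iff\Phi(\varpi-\varpi^+)-S\varpi^+-\mathfrak B\varpi\in N_C(\varpi^+).\tag{8}$$

**Lemma 1.** *There is an equilibrium whose first component is $\mathbf x^*$.*

**Proof.** Let $\boldsymbol\lambda^*=\mathbf 1_N\otimes\lambda^*$ and $\mathbf s=\frac1N\mathbf 1_N\otimes(Ax^*-b)$. The blocks of $\mathbf A\mathbf x^*-\mathbf b-\mathbf s$ sum to zero, so this vector equals $\mathbf L_\lambda\mathbf z^*$ for some $\mathbf z^*$. For $\varpi^*=\mathrm{col}(\mathbf x^*,\mathbf z^*,\boldsymbol\lambda^*)$, we get
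$$-S\varpi^*-\mathfrak B\varpi^*=\mathrm{col}\big(-\mathcal R^\top(F(x^*)+A^\top\lambda^*),\,0,\,\mathbf s\big).$$
This vector lies in $N_C(\varpi^*)$ by (6), so $T\varpi^*=\varpi^*$ by (8). $\square$

As in [2], let
$$c_{\min}=\frac1{s_2(L)}\Big(\frac{(\theta+\theta_0)^2}{4\mu}+\theta\Big),\qquad
\Psi=\begin{bmatrix}\frac\mu N&-\frac{\theta+\theta_0}{2\sqrt N}\\-\frac{\theta+\theta_0}{2\sqrt N}&cs_2(L)-\theta\end{bmatrix},$$
and let $\bar\mu$ be the smallest eigenvalue of $\Psi$. We assume $c>c_{\min}$ from here on. Then $\det\Psi=\frac\mu Ns_2(L)(c-c_{\min})>0$, and hence $\bar\mu>0$.

**Lemma 2.** *If $c>c_{\min}$, then for every $\mathbf x\in\mathbf R^{Nn}$,*
$$\langle G(\mathbf x)-G(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge\bar\mu\|\mathbf x-\mathbf x^*\|^2.\tag{9}$$

**Proof.** Write $\mathbf x=\mathbf 1_N\otimes y+u$, where the blocks of $u$ sum to zero, and put $h=y-x^*$. The left side of (9) equals
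$$\begin{aligned}
&\langle F(y)-F(x^*),h+\mathcal Ru\rangle+\langle\mathbf F(\mathbf x)-\mathbf F(\mathbf 1_N\otimes y),h+\mathcal Ru\rangle+c\|u\|_{\mathbf L_x}^2\\
&\qquad\ge\mu\|h\|^2-\theta_0\|h\|\|u\|-\theta\|u\|(\|h\|+\|u\|)+cs_2(L)\|u\|^2.
\end{aligned}$$
The last expression is the quadratic form of $\Psi$ at $(\sqrt N\|h\|,\|u\|)$, a vector of norm $\|\mathbf x-\mathbf x^*\|$. $\square$

The step-size rule of [5] is
$$\delta>\frac1{2\beta},\qquad\tau_i\le\frac1{\|A_i^\top\|_\infty+\delta},\qquad\nu_i\le\frac1{2d_i+\delta},\qquad\sigma_i\le\frac1{\|A_i\|_\infty+2d_i+\delta}.\tag{10}$$
In this rule we take
$$0<\beta\le\min\Big\{\frac1{2d^*},\frac{\bar\mu}{\bar\theta^2}\Big\},\qquad\bar\theta=\theta+2cd^*.\tag{11}$$
Here $\bar\mu$ and $\bar\theta$ are the monotonicity and Lipschitz constants of $G$. The formula printed in [5] has $\mu/\theta^2$ in place of $\bar\mu/\bar\theta^2$, as in the full-decision setting of [1]. This is the only correction that we make.

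The proof uses (10) and (11) only through their consequence
$$\tau_i^{-1}>\|A_i^\top\|_\infty+2cd_i+\frac{\theta^2}{\bar\mu},\qquad\nu_i^{-1}>3d_i,\qquad\sigma_i^{-1}>\|A_i\|_\infty+3d_i.\tag{12}$$
The last two bounds hold because $\delta>d^*$. For the first, note that $2cd^*\ge cs_2(L)>\theta$. Moreover, (9) with $\mathbf x=\mathbf 1_N\otimes y\ne\mathbf x^*$ gives $\bar\mu\le\theta$. Hence $\bar\theta^2\ge2\theta^2+4cd^*\bar\mu$, and so $\delta>\bar\theta^2/(2\bar\mu)\ge\theta^2/\bar\mu+2cd^*$.

We measure distances with the symmetric matrix
$$H=\Phi-\mathrm{diag}\big(c\mathbf L_x,\ 0,\ \tfrac12\mathbf L_\lambda\big).$$

**Lemma 3.** *Let $c>c_{\min}$. Then every equilibrium has first component $\mathbf x^*$. If (12) also holds, then $H\succ0$ and, for every $\varpi$ and every equilibrium $\varpi^*$,*
$$\langle\varpi-T\varpi,\varpi-\varpi^*\rangle_H\ge\tfrac34\|\varpi-T\varpi\|_H^2.\tag{13}$$

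**Proof.** Let $\varpi^*$ be any equilibrium with first component $\mathbf x^*$; one exists by Lemma 1. Put $r=\varpi-T\varpi$ and $e=T\varpi-\varpi^*$, and mark their components by the subscripts $x,z,\lambda$. Apply (2) to the inclusions (8) for $\varpi$ and for $\varpi^*$. Since $S$ is skew-symmetric,
$$\langle\Phi r,e\rangle\ge\langle\mathfrak B\varpi-\mathfrak B\varpi^*,e\rangle=\langle G(\mathbf x)-G(\mathbf x^*),e_x\rangle+\langle e_\lambda+r_\lambda,e_\lambda\rangle_{\mathbf L_\lambda}.\tag{14}$$
Substitute $G(\mathbf x)=G(\mathbf x^+)+\mathcal R^\top(\mathbf F(\mathbf x)-\mathbf F(\mathbf x^+))+c\mathbf L_xr_x$, and use (9) at $\mathbf x^+$ together with Assumption 4. By the definition of $H$,
$$\langle Hr,e\rangle\ge\bar\mu\|e_x\|^2-\theta\|r_x\|\|e_x\|+\|e_\lambda\|_{\mathbf L_\lambda}^2+\tfrac12\langle r_\lambda,e_\lambda\rangle_{\mathbf L_\lambda}.\tag{15}$$
If $\varpi$ is an equilibrium, then $r=0$ and (15) forces $e_x=0$. This proves the first claim, so (15) is valid for every equilibrium $\varpi^*$.

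Completing the two squares in (15) gives
$$\langle Hr,e\rangle\ge-\tfrac14q(r),\qquad\text{where }q(v)=\tfrac{\theta^2}{\bar\mu}\|v_x\|^2+\tfrac14\|v_\lambda\|_{\mathbf L_\lambda}^2.$$
As $\varpi-\varpi^*=r+e$, both remaining claims follow once we show that $\langle Hv,v\rangle>q(v)$ for all $v\ne0$.

For $y\in\mathbf R^{n_i}$ and $p\in\mathbf R^m$,
$$2|\langle A_iy,p\rangle|\le\sum_{j,l}|[A_i]_{jl}|\,(y_l^2+p_j^2)\le\|A_i^\top\|_\infty\|y\|^2+\|A_i\|_\infty\|p\|^2.\tag{16}$$
Thus the terms $\|A_i^\top\|_\infty$ and $\|A_i\|_\infty$ in (12) absorb the cross term $-2\langle\mathbf Av_x,v_\lambda\rangle$ of $\langle\Phi v,v\rangle$. Bounding the degree terms of (12) from below by (3), we obtain, for $v\neq0$,
$$\langle\Phi v,v\rangle>\tfrac{\theta^2}{\bar\mu}\|v_x\|^2+c\|v_x\|_{\mathbf L_x}^2+\tfrac32\|v_z\|_{\mathbf L_\lambda}^2+2\langle v_z,v_\lambda\rangle_{\mathbf L_\lambda}+\tfrac32\|v_\lambda\|_{\mathbf L_\lambda}^2.$$
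Therefore
$$\langle Hv,v\rangle>\tfrac{\theta^2}{\bar\mu}\|v_x\|^2+\tfrac32\big\|v_z+\tfrac23v_\lambda\big\|_{\mathbf L_\lambda}^2+\tfrac13\|v_\lambda\|_{\mathbf L_\lambda}^2\ge q(v).\qquad\square$$

**Theorem 1.** *Let Assumptions 1–4 hold and $c>c_{\min}$. Let the step-sizes satisfy (10) and (11) or, more generally, (12). Then, for every $\rho\in[0,\frac12)$ and every $\varpi_0$, the iterates $\varpi_k$ of Algorithm 1 converge to an equilibrium. Its first component is $\mathbf 1_N\otimes x^*$, where $x^*$ is the v-GNE of game (4).*

**Proof.** Put $v_k=\tilde\varpi_k$, so that $v_{k+1}=Tv_k+\rho_{k+1}(Tv_k-\varpi_k)$. If $\rho_{k+1}\ne0$, then $k$ is even and $\varpi_k=v_k$. Hence, with $\gamma_k=1+\rho_{k+1}$ and $\bar\gamma=1+\rho$,
$$v_{k+1}=v_k-\gamma_k(v_k-Tv_k),\qquad1\le\gamma_k\le\bar\gamma<\tfrac32.\tag{17}$$
For any equilibrium $\varpi^*$, expanding the square and using (13) gives
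$$\|v_{k+1}-\varpi^*\|_H^2\le\|v_k-\varpi^*\|_H^2-\gamma_k\big(\tfrac32-\gamma_k\big)\|v_k-Tv_k\|_H^2.\tag{18}$$
An equilibrium exists, and $\gamma_k(\frac32-\gamma_k)\ge\frac32-\bar\gamma>0$. So $\{v_k\}$ is bounded and $v_k-Tv_k\to0$.

Let $\bar\varpi$ be a cluster point of $\{v_k\}$. It is an equilibrium because $T$ is continuous. By (18), $\|v_k-\bar\varpi\|_H$ is nonincreasing. It tends to zero along a subsequence, so $v_k\to\bar\varpi$. Finally, $\varpi_{k+1}=Tv_k\to\bar\varpi$, and the first component of $\bar\varpi$ is $\mathbf x^*$ by Lemma 3. $\square$

### 4.2. Alternating Overrelaxed Algorithm

> **Algorithm 2** (alternating overrelaxation [5]).
> Choose $\varpi_0$. Let $\eta_k=1$ for even $k$ and $\eta_k=\eta$ for odd $k$. Iterate
> $$\varpi_{k+1}=T\varpi_k+(\eta_k-1)(T\varpi_k-\varpi_k).$$

**Theorem 2.** *Let Assumptions 1–4 hold and $c>c_{\min}$. Let the step-sizes satisfy (10) and (11) or, more generally, (12). Then, for every $\eta\in[1,\frac32)$ and every $\varpi_0$, the iterates of Algorithm 2 converge to an equilibrium with first component $\mathbf 1_N\otimes x^*$.*

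**Proof.** The sequence $v_k=\varpi_k$ satisfies (17) with $\gamma_k=\eta_k$ and $\bar\gamma=\eta$. The proof of Theorem 1 shows that every sequence satisfying (17) converges to such an equilibrium. $\square$

**Remark 1.** The factor $\frac12$ in $H$ is what lets the argument reach the whole range (10). If $t\mathbf L_\lambda$ is subtracted instead, the proof of Lemma 3 needs $(1-t)^2\le\frac56-t$. This holds at $t=\frac12$. It fails at $t=0$, the choice in [2,5], and at $t=1$, the full shift of [9].

**Remark 2.** One could also read $\beta$ in [5] as *any* positive constant for which
$$\langle\mathfrak B\varpi-\mathfrak B\varpi',\varpi-\varpi'\rangle\ge\beta\|\mathfrak B\varpi-\mathfrak B\varpi'\|^2\tag{19}$$
holds whenever $\varpi'$ has first component of the form $\mathbf 1_N\otimes y$ and nonnegative multipliers. Under this reading, (10) does not ensure convergence (Example 2). It does if $\delta\ge\frac1\beta$, which includes the case argued in [5].

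To see this, note that (10), (16) and (3) give $\langle\Phi v,v\rangle\ge\delta\|v\|^2+\|v_z+v_\lambda\|_{\mathbf L_\lambda}^2$. With $g=\mathfrak B\varpi-\mathfrak B\varpi^*$, inequalities (14) and (19) then yield
$$\langle\Phi r,e\rangle\ge\beta\|g\|^2-\langle g,r\rangle\ge-\tfrac1{4\beta}\|r\|^2\ge-\tfrac14\|r\|_\Phi^2.$$
So (13) holds with $\Phi$ in place of $H$, and the proofs of Theorems 1 and 2 apply unchanged.

## 5. Numerical Examples

The following exact computations show that the constant in [5] must be corrected. They are not used in the proofs above.

Take two players with scalar decisions, joined by an edge of weight 1. Let $J_i=\frac12x_i^2$, $\Omega_i=[-1,1]$, $A_i=1$ and $b_i=4$. Assumptions 1–4 hold with $\mu=\theta_0=\theta=1$. Moreover, $d^*=1$, $s_2(L)=2$ and $c_{\min}=1$. Choose $c=12$. The bound printed in [5] reads $\beta\le\min\{\frac1{2d^*},\frac\mu{\theta^2}\}=\frac12$. In both examples, $\nu_i$ and $\sigma_i$ are any step-sizes allowed by (10).

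**Example 1** (the printed bound fails even when $\delta>\frac1\beta$). Take $\beta=\frac12$, $\delta=3$ and $\tau_i=\frac14$, with $\rho=0$ or $\eta=1$. Player 1's estimate $y_k$ of player 2's decision obeys
$$y_{k+1}=-2y_k+3x_{2,k},\qquad|x_{2,k}|\le1,$$
provided that $x_{2,0}\in\Omega_2$. Hence $|y_{k+1}|-3\ge2(|y_k|-3)$, and the iterates diverge from $y_0=4$.

**Example 2** (the printed bound fails even together with (19)). In this game, $G$ is the positive definite matrix $\mathcal R^\top\mathcal R+12\mathbf L_x$. Its largest eigenvalue is $\kappa=(25+\sqrt{577})/2>24$; let $\mathbf v$ be a corresponding unit eigenvector. The linear part of $\mathfrak B$ is symmetric positive semidefinite with norm $\kappa$. Thus $\beta=1/\kappa$ satisfies both (19) and the printed bound.

Take $\delta=\frac47\kappa-1>\frac1{2\beta}$ and $\tau_i=\frac1{1+\delta}=\frac7{4\kappa}$. For $|t|\le\frac43$,
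$$T\,\mathrm{col}(t\mathbf v,0,0)=\mathrm{col}\big(-\tfrac34t\mathbf v,0,0\big).$$
Indeed, $\frac34|t|\le1$ makes $P_X$ inactive, and $\frac52|t|<4$ keeps the multipliers at zero. Start from $t=1$. Algorithm 1 with $\rho=\frac13$ and Algorithm 2 with $\eta=\frac43$ both produce $t=1,-\frac34,1,-\frac34,\dots$, so neither converges.

## 6. Conclusions

The two alternating algorithms of [5] are relaxed iterations of one map, and the inequality (13) proves that both converge. Under Assumptions 1–4, with $c>c_{\min}$ and the corrected constant (11), the proof covers all the announced step-sizes and acceleration parameters, as well as the larger step-sizes allowed by (12). We do not claim that (12) is sharp. Finding the exact admissible range is a topic for further work.
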